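# The Delay Price of Dirichlet's Principle: A Size-Free Law for Resistive Packet Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dirichlet routing cost of a network is a weighted sum of its squared link transmissions. We ask how much backlog is needed to keep this cost within $\varepsilon$ of its minimum when traffic is random and divisible. Take any multiclass network with Poisson arrivals and two-way, uncapacitated, noninterfering links, where several hops are allowed per slot. For every $\varepsilon>0$, the answer is $\kappa/\sqrt\varepsilon$, up to universal constant factors and an additive term of one packet or one slot of arrivals per source. Here $\kappa$ is the value of an explicit convex program in effective resistances. No logarithm of the network size or of $1/\varepsilon$ is lost. The lower bound holds for controllers that know the entire future, while the upper bound is attained by an explicit causal protocol.

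For store-and-forward wireless networks with bounded i.i.d. arrivals and channels, the same law holds as $\varepsilon\to0$ when the Hessian of the dual function at the operating point is a Dirichlet Laplacian. If that Hessian exists but is only within a factor $\chi$ of such a Laplacian, as may happen under interference, the bounds differ by a further factor $\sqrt\chi$.

## 1. INTRODUCTION

Take a slotted multihop network in which sending $f$ packets of class $d$ over link $e$ costs $\rho_e^{(d)}f^2$. Banirazi, Jonckheere and Krishnamachari [1] call the time average $\overline R$ of the total charge the Dirichlet routing cost. They proposed to minimize it, subject to queue stability, by making packets behave like electric currents.

Dirichlet's principle identifies the infimum $R^*$ of this cost, but it says nothing about delay. A quadratic cost rewards steady flows, and random traffic can be made steady only by storing it. Let $\overline Q$ be the average total backlog, which is proportional to average delay by Little's theorem. The question left open is the value of

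$$\text{Minimize: }\ \overline Q\qquad\text{Subject to: }\ \overline R\le R^*+\varepsilon. \tag{1}$$

This is a stochastic control problem with one nonnegative state variable for each node and class. We show that circuit theory determines its value too.

Regard the cost factors as resistances and ground the destinations. Distribute a unit budget $s$ over the queues, and connect each queue $j$ to ground by a conductance $u^2s_j$. Let $\mathcal R_i(u^2s)$ be the effective resistance from queue $i$ to ground in this circuit. For Poisson rates $\lambda_i$, put

$$\kappa=\inf_{s>0,\ \sum_j s_j=1}\ \frac2\pi\sum_i\lambda_i\int_0^\infty\mathcal R_i(u^2s)\,du. \tag{2}$$

On the networks specified below, the value of (1) has order $\kappa/\sqrt\varepsilon$, with the same constants on every graph.

**Related Work.** Back-Pressure [3] with a penalty parameter [4] reaches excess cost $\varepsilon$ with backlog $O(1/\varepsilon)$. Berry and Gallager [5] proved that a single link with strictly convex cost needs backlog $\Omega(\varepsilon^{-1/2})$. Neely [6] extended this bound to downlinks and achieved $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. For general networks with a locally smooth dual, Huang and Neely [7] achieved $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ while dropping a small fraction of packets. These results identify the exponent of $\varepsilon$. They do not give matching bounds in terms of the topology.

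The closest work on topology is by Kanoria, Montanari, Tse and Zhang [8]. They designed linear-quadratic controllers for storage in power networks and treated time as an extra dimension of the graph. For a different loss, they showed near-optimality on one- and two-dimensional grids, neglecting logarithmic factors. Khanna [9] obtained network-independent competitive ratios for backlog plus total power in stochastic speed scaling. Such a ratio allows a constant multiple of the minimum cost, so it does not address (1). Brownian network control problems have also been solved numerically in about fifty dimensions [10]. We know of no earlier characterization of (1) within universal constants on arbitrary graphs.

Several of our tools are borrowed. Operating around an optimal dual vector, with null packets as padding, follows [7]. The square root of the Laplacian comes from classical linear-quadratic control. That contractions reduce Dirichlet energy is the Beurling–Deny principle. Ouyang, Spector and Stockdale [11] used an obstacle problem for the fractional Laplacian to prove a dimension-free bound for Riesz transforms, and that idea prompted our use of obstacles.

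**Contribution.** First, we determine the value of (1) for all $\varepsilon$ on all Ohmic networks, meaning the uncapacitated, noninterfering Poisson networks of Sec. 2.2. The bounds match up to universal factors and an additive term independent of $\varepsilon$ (Theorem 3).

Second, the lower bound allows full knowledge of the future. Such knowledge is therefore worth only a constant factor, apart from that additive term. In admission control, by contrast, it can be worth an unbounded factor [12].

Third, we prove the law as $\varepsilon\to0$ for bounded wireless networks at regular operating points. The only further loss measures the distance of the dual Hessian from a Laplacian (Theorem 4).

**Notation.** We write $|x|=\sum_i|x_i|$, and $\|x\|$ for the Euclidean norm. Vector inequalities are entrywise, and $\preceq$ is the semidefinite order. For $s>0$, let $S=\operatorname{diag}(s)$ and $s(\Omega)=\sum_{i\in\Omega}s_i$. Numerical constants are universal and have not been optimized. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ may depend on the network.

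**Note.** The proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 State Model

A class consists of the traffic for one destination, and every other node keeps a queue for it. Number the queues $1,\dots,N$. Let $B$ be the block diagonal matrix whose block for class $d$ is the node-edge incidence matrix without row $d$.

The network states $\omega(t)$ are i.i.d. A state determines the arrivals $a\ge0$, with mean $\lambda$, the set $\mathcal F(\omega)$ of available flows, and their cost $r(f,\omega)$. Traffic is divisible. A policy chooses $f(t)\in\mathcal F(\omega(t))$, sends no traffic out of its destination, and maintains

$$q(t+1)=q(t)+a(t)-Bf(t)\ge0,\qquad q(0)=0. \tag{3}$$

Let $\overline Q$ and $\overline R$ be the upper limits of the time averages of $\mathbb E|q(t)|$ and $\mathbb E\,r(f(t),\omega(t))$. A policy is *stable* if $\overline Q<\infty$.

A *causal* policy uses the states up to the current slot and private randomness. A *clairvoyant* policy may use all the states. The values of (1) over these two families are $Q^*(\varepsilon)$ and $Q^\circ(\varepsilon)$, so $Q^\circ\le Q^*$.

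### 2.2 Ohmic and Wireless Networks

An *Ohmic network* is a connected graph whose links carry arbitrary signed flows. The cost is $\sum_{e,d}\rho_e^{(d)}(f_e^{(d)})^2$, with constant factors $\rho>0$. The arrivals at different queues are independent Poisson variables. Traffic may cross several links within a slot, as (3) permits.

In a *wireless network*, $\mathcal F(\omega)$ is a compact set of nonnegative flows that is closed under decreasing coordinates. The cost is continuous and nondecreasing in $f$. Arrivals, flows and costs are uniformly bounded, and the usual measurability is assumed. A queue cannot send more than it holds at the start of the slot. This accommodates directed links, shared capacities, fading and interference, with the Dirichlet cost as the main example.

Our protocols use null packets as initial stock and as padding, including on flows out of a destination. Deleting them can only decrease the absolute flows and the backlogs. It therefore gives an admissible policy with no larger $\overline Q$ or $\overline R$. In the Ohmic case our flows follow a potential and are acyclic, so the deletion can be done node by node in each slot.

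### 2.3 Operating Point

For a vector $p$ of voltages, define the convex functions

$$w_\omega(p)=\max_{f\in\mathcal F(\omega)}\{2p\cdot Bf-r(f,\omega)\},\qquad W(p)=\mathbb E\,w_\omega(p). \tag{4}$$

Call the network *regular* if there are $p^*$ and $H\succ0$ such that every subgradient of $W$ at $p^*+y$ equals

$$2\lambda+2Hy+o(\|y\|). \tag{5}$$

Then $W$ is differentiable at $p^*$. By convexity, so is $w_\omega$ almost surely. Thus $Bf^*$ is almost surely the same for all maximizers $f^*$ in (4) at $p^*$. Set

$$R^*=2p^*\cdot\lambda-W(p^*),\qquad \xi=a-Bf^*,\qquad \Sigma=\mathbb E\,\xi\xi^\top .$$

The noise $\xi$ has mean zero. Appendices C and D confirm that $R^*$ is the infimum of $\overline R$ over stable policies.

A *Dirichlet Laplacian* is a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. Its inverse is entrywise nonnegative. An Ohmic network is regular, with

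$$H=L:=B\operatorname{diag}(\rho)^{-1}B^\top,\qquad p^*=L^{-1}\lambda,\qquad \Sigma=\operatorname{diag}(\lambda).$$

## 3. DIRICHLET'S PRINCIPLE IN SPACE AND TIME

### 3.1 Shunted Resistive Networks

For a Dirichlet Laplacian $L$ and a matrix $\Sigma\succeq0$, define

$$F(s)=\frac1\pi\int_{-\infty}^{\infty}\operatorname{tr}\big[\Sigma(L+u^2S)^{-1}\big]\,du,\qquad \kappa(L,\Sigma)=\inf_{s>0,\ |s|=1}F(s). \tag{6}$$

This is a convex program, and it reduces to (2) when $\Sigma=\operatorname{diag}(\lambda)$. Diagonalizing $S^{-1/2}LS^{-1/2}$ gives

$$F(s)=\operatorname{tr}(\Sigma M^{-1}),\qquad M=S^{1/2}\big(S^{-1/2}LS^{-1/2}\big)^{1/2}S^{1/2}. \tag{7}$$

We call $M$ the *half-Laplacian*, since $MS^{-1}M=L$. By (7),

$$F(s)\ge\kappa/\sqrt{|s|},\qquad \kappa(\theta L,\Sigma)=\kappa(L,\Sigma)/\sqrt\theta. \tag{8}$$

Also $\kappa\ge\operatorname{tr}(\Sigma L^{-1/2})$, because $S\preceq I$ when $|s|=1$. Hence $\kappa>0$ unless $\Sigma=0$.

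### 3.2 Slowly Varying Voltages

Lower bounds come from voltages that are correlated with the noise but change slowly at every queue. Place time on the cycle $\mathbb Z_T$. Write $\partial g(t)=g(t+1)-g(t)$, with adjoint $\partial^*$. Given $\theta>0$ and $s>0$, solve the space-time Poisson equation

$$(\theta L+S\,\partial^*\partial)\,g=\xi. \tag{9}$$

Let $\Pi$ be the Euclidean projection onto the scalar sequences whose increments lie in $[-1,1]$. Put $y_i=\theta\,\Pi g_i$ for each queue $i$. Then $y_i$ changes by at most $\theta$ per slot.

**Theorem 1.** *Let the $\xi(t)$ be i.i.d. and centered, with covariance $\Sigma$. Suppose that $b>0$ satisfies*

$$\mathbb E(h\cdot\xi)^4\le4\Big(\sum_j|h_j|b_j\Big)^2\,\mathbb E(h\cdot\xi)^2\quad\text{for all }h. \tag{10}$$

*For every $\theta>0$ there is $s\ge b$ such that, as $T\to\infty$ through odd values,*

$$\liminf\ 2\,\mathbb E\big[y(0)\cdot\xi(0)-y(0)^\top Ly(0)\big]\ \ge\ \tfrac1{64}(\kappa\theta)^{2/3}-\theta|b|.$$

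The same projection is applied at every queue, so it cannot increase the Dirichlet energy. This is why no union bound over queues is needed.

### 3.3 A Barrier Built from Obstacles

Upper bounds require keeping every queue nonnegative. A safety margin of many standard deviations would cost a logarithm. Instead we use a sequence of obstacle problems for $M$. For $x>0$, let

$$U_k(x)=\max_{\varphi\ge0}\big\{\varphi\cdot(2^{-k}s-x)-\tfrac12\varphi^\top M\varphi\big\}, \tag{11}$$

$$V(x)=\tfrac12(x-s)^\top M^{-1}(x-s)+\sum_{k\ge0}m_kU_k(x),\qquad m_k=8^{k+4}. \tag{12}$$

Write $z=S^{-1}x$ and $z_{\min}=\min_iz_i$. The term $U_k$ vanishes when $2^{-k}\le z_{\min}$, so the sum is locally finite. Thus $V$ is nonnegative and convex, it has a locally Lipschitz gradient, and $V(s)=0$. Put

$$\psi=\nabla V,\qquad \mathcal E=\psi^\top L\psi .$$

**Theorem 2.** *Let $\Sigma\succ0$. Then $F(s)+|s|$ has a minimizer $s>0$, and $|s|^{3/2}=\kappa/2$. For this $s$ and each $x>0$, there is a matrix $P=P(x)\succeq0$ with the following properties.*

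*(a) If $\Delta\ge-\frac12z_{\min}s$, then $V(x+\Delta)\le V(x)+\psi\cdot\Delta+\frac12\Delta^\top P\Delta$.*

*(b) $\operatorname{tr}(\Sigma P)\le2^{18}|s|+\mathcal E/4$.*

*(c) $\sum_i(x_i-s_i)^2/s_i\le\mathcal E$. In particular, $|x|\le|s|+\sqrt{|s|\mathcal E}$.*

*(d) On $\{V\le\ell\}$ with $\ell\ge1$, the quantities $1/z_{\min}$, $\|x\|$, $\|\psi\|$ and $\|P\|$ are $O(\ell^4)$.*

Part (b) is the central estimate. However steep the barrier becomes, the drift that noise adds to it is paid for by a fraction of the dissipated energy and a universal multiple of $|s|$.

## 4. HALF-LAPLACIAN ROUTING PROTOCOL

The protocol turns the backlog into a voltage $p$ and then uses a maximizer of (4). For the Dirichlet cost under link interference, this takes the three steps of Back-Pressure and of [1, 2].

**Weighing:** Each link $ij$ maximizes $\sum_d\big[2(p_i^{(d)}-p_j^{(d)})f^{(d)}-\rho_{ij}^{(d)}(f^{(d)})^2\big]$ within its capacity. The maximum is its weight.

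**Scheduling:** Activate a noninterfering set of links of greatest total weight.

**Forwarding:** Send the maximizing flows on the activated links.

It remains to choose the voltage. Fix a small $\delta>0$ and put $\Sigma'=\Sigma+\delta I$.

*Ohmic networks.* Choose $\theta>0$ and build $V$ from $(\theta L,\Sigma')$. Run an auxiliary network in continuous time, starting from $x=s$. Its backlog $x$ receives Poisson arrivals, and its links carry the currents induced by

$$p=p^*+\theta\psi(x). \tag{13}$$

To generate its arrivals, place the packets of $a(t-1)$ independently and uniformly in $(t-1,t)$. In slot $t\ge1$, the real network transmits the integral of the auxiliary currents over that interval. Start the auxiliary network at a uniform time in $[-1,0]$, with null Poisson arrivals until time 0. The real network starts with the null stock $x(0)$.

*Wireless networks.* Choose a Dirichlet Laplacian $L\preceq H$ and a small $\eta>0$, and build $V$ from $(L,\Sigma')$. Start with the null stock $s/\eta$. While $x=\eta q$ satisfies $V(x)\le\ell:=\log^2(1/\eta)$, use

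$$p=p^*+\eta H^{-1}L\psi(x). \tag{14}$$

If $V(x)$ exceeds $\ell$, reset as follows. Use the constant voltage $p^*+\delta_0H^{-1}\mathbf 1$, for a small fixed $\delta_0>0$, until $|q|$ falls below a suitable constant. Then refill to $s/\eta$ with null packets.

Both versions are centralized and use the network statistics.

## 5. ANALYSIS OF OPTIMAL PERFORMANCE

### 5.1 Ohmic Networks

**Theorem 3.** *Consider any Ohmic network. Let $\kappa$ be given by (2), and let $\Lambda=\sum_{i:\lambda_i>0}\max\{1,\lambda_i\}$. For every $\varepsilon>0$,*

$$2^{-12}\frac{\kappa}{\sqrt\varepsilon}-\Lambda\ \le\ Q^\circ(\varepsilon)\ \le\ Q^*(\varepsilon)\ \le\ 2^{18}\frac{\kappa}{\sqrt\varepsilon}+\Lambda .$$

*Protocol (13) attains the upper bound.*

There is no restriction on the number of nodes or classes, the degrees, or the ratios between cost factors or arrival rates. In particular, $Q^*+\Lambda$ and $Q^\circ+\Lambda$ always agree within a universal factor.

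### 5.2 Wireless Networks

**Theorem 4.** *Consider a regular wireless network. Let $L$ be a Dirichlet Laplacian with $L\preceq H\preceq\chi L$, and let $\kappa=\kappa(L,\Sigma)$. Then*

$$2^{-12}\frac{\kappa}{\sqrt\chi}\ \le\ \liminf_{\varepsilon\downarrow0}\sqrt\varepsilon\,Q^\circ(\varepsilon)\ \le\ \limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\,Q^*(\varepsilon)\ \le\ 2^{18}\kappa .$$

*Protocol (14) attains the upper bound and drops no packets.*

Suppose that (4) splits over link-class pairs, and that the mean of each term is twice differentiable at $p^*$. Each term depends on one voltage difference, so $H$ is itself a Dirichlet Laplacian and $\chi=1$. The splitting holds, for example, for the Dirichlet cost with one class and directed, capacitated, fading links whose activation is decided independently of the queues.

Queue-dependent scheduling and competition between classes can make $\chi>1$. A finite $\chi$ always exists at a regular point, since $L$ may be a multiple of the identity. Every regular wireless network with $\Sigma\ne0$ therefore has $Q^*(\varepsilon)=\Theta(\varepsilon^{-1/2})$. Regularity does exclude ties of positive probability between schedules with different net flows. These occur, for instance, when static channels require time sharing.

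### 5.3 Exact Minimum Cost

**Corollary 1.** *In an Ohmic or regular wireless network with $\Sigma\ne0$, no stable policy has $\overline R=R^*$.*

Indeed, such a policy would keep $Q^\circ(\varepsilon)$ bounded. It follows that the exact minimization asserted in [1, Corollary 1] cannot hold in its stated generality, even with whole packets. Take one link of capacity 2 and cost $f^2$, with arrivals equal to 0 or 2 with equal probability. Then $R^*=1$. Sending nothing when empty, two packets above a large threshold, and one packet otherwise approaches this cost. No stable policy attains it. On one link, this is the phenomenon found in [5].

## 6. EXAMPLES

**Corollary 2.** *Consider a one-class Ohmic network with unit cost factors and rate $\lambda_0$ at each of its $n$ non-destination nodes. Then*

$$\frac{\lambda_0n^2}{\sqrt{\operatorname{tr}L}}\ \le\ \kappa\ \le\ \lambda_0\sqrt n\,\operatorname{tr}L^{-1/2}.$$

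*On a cubic grid of fixed dimension at least two, $\kappa=\Theta(\lambda_0n^{3/2})$. On a line with the destination at one end, $\kappa=\Theta(\lambda_0n^{3/2}\log n)$. The implied constants depend only on the dimension.*

Once $\kappa/\sqrt\varepsilon\ge2^{13}\Lambda$, the optimal mean delay thus has order $\sqrt{n/\varepsilon}$ on grids and $\sqrt{n/\varepsilon}\,\log n$ on the line. This distinction is visible only because Theorem 3 loses no logarithm.

The line also shows why we use the half-Laplacian. Suppose that the queue itself serves as the voltage, as in heat diffusion [2], with ideal centering $p=p^*+\gamma(x-\bar x)$. Ignore nonnegativity. In continuous time, the stationary covariance is $\lambda_0L^{-1}/(2\gamma)$ and the excess cost is $\varepsilon=\gamma\lambda_0n/2$. The standard deviations of the queues then sum to order $\lambda_0n^2/\sqrt\varepsilon$. This exceeds $\kappa/\sqrt\varepsilon$ by a factor of order $\sqrt n/\log n$.

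## 7. CONCLUSION

On Ohmic networks, effective resistances determine the backlog needed to approach the minimum Dirichlet cost, within universal factors and the additive term $\Lambda$. The same program governs regular wireless networks as $\varepsilon\to0$, within a further factor $\sqrt\chi$. We have not obtained a size-free characterization under arbitrary interference. Nor have we shown that a protocol using only neighbor information can attain the law.

## APPENDIX

### A. Proof of Theorem 1

*The projection.* For a scalar sequence $g$, the optimality conditions give $g-\Pi g=\partial^*\mu$. Here $\mu(t)=0$ when $|\partial\Pi g(t)|<1$, and otherwise $\mu(t)\,\partial\Pi g(t)\ge0$. The map $\Pi$ fixes zero and commutes with time shifts. We need three more properties.

(P1) $\langle\Pi g-\Pi g',\,g-g'\rangle\ge\|\Pi g-\Pi g'\|^2$. This holds for every projection onto a closed convex set.

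(P2) $\Pi$ is a contraction in $\ell^k$ for even $k$, and hence in $\ell^\infty$. To see this, put $e=\Pi g-\Pi g'$. The optimality conditions give $(\mu-\mu')\partial e\ge0$ pointwise. Thus $\langle g-g'-e,\,e^{k-1}\rangle=\langle\mu-\mu',\,\partial(e^{k-1})\rangle\ge0$, and Hölder's inequality applies.

(P3) $\sum_t(\partial\Pi g(t))^2\ge\frac13\sum_t\min\{(\partial g(t))^2,1\}$. Indeed, either $|\partial\Pi g|=1$ at one of $t-1,t,t+1$, or $\mu$ vanishes at all three and $\partial\Pi g(t)=\partial g(t)$.

*The energy inequality.* The bilinear form of $L$ is a nonnegative combination of the forms $(x_i-x_j)(x'_i-x'_j)$ and $x_ix'_i$. Pair (9) with $y$. Apply (P1) to $(g_i,g_j)$, to $(g_i,0)$, and to $g_i$ and its time shift. This gives

$$\sum_ty(t)\cdot\xi(t)\ \ge\ \sum_ty(t)^\top Ly(t)+\theta\sum_is_i\sum_t(\partial\Pi g_i(t))^2 .$$

Put $G_i=\partial g_i(0)$. By (P3) and cyclic stationarity,

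$$\mathbb E\big[y(0)\cdot\xi(0)-y(0)^\top Ly(0)\big]\ \ge\ \frac\theta3\sum_is_i\,\mathbb E\min\{G_i^2,1\}. \tag{15}$$

*The choice of $s$.* Let $\nu(u)=4\sin^2(u/2)$ and $J(u)=(\theta L+\nu(u)S)^{-1}$. Choose $s\ge b$ to minimize

$$|s|+\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\big(\Sigma J(u)\big)\,du .$$

The derivative in $s_i$ is $1-v_i$, where

$$v_i=\frac1{2\pi}\int_{-\pi}^\pi\nu\,(J\Sigma J)_{ii}\,du=\lim_{T\to\infty}\mathbb EG_i^2$$

by Parseval's identity. Hence $v_i\le1$, with equality when $s_i>b_i$. Therefore

$$|s|-|b|\le\sum_is_iv_i\le|s|. \tag{16}$$

*The truncation.* Let $T=2m+1$, and replace the input of (9) by $\zeta1_{t=0}$, where $|\zeta_j|\le s_j$. The solution is even in time. Its increments $h$ therefore satisfy $h(-1)=-h(0)$, $h(m)=0$, and

$$\theta Lh(t)+S\big(2h(t)-h(t-1)-h(t+1)\big)=-\zeta1_{t=0},\qquad 0\le t<m .$$

With these boundary conditions, the system matrix is a Dirichlet Laplacian. It maps the constant $1/2$ to a vector that is at least $s1_{t=0}$. Its inverse is nonnegative, so every entry of $h$ has absolute value at most $1/2$.

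Consequently $G_i=\sum_t\beta_t\cdot\xi(t)$ with $\sum_j|\beta_{t,j}|b_j\le1/2$ for each $t$. Write $v=\mathbb EG_i^2$. Independence and (10) give $\mathbb EG_i^4\le3v^2+v$. By Cauchy–Schwarz,

$$v^2\le\mathbb E\min\{G_i^2,1\}\cdot\mathbb E(G_i^2+G_i^4),\qquad\text{so}\qquad\mathbb E\min\{G_i^2,1\}\ge\frac v{2+3v}.$$

The limit of the last expression is at least $v_i/5$. By (15) and (16), the lower limit in the theorem is at least $\frac{2\theta}{15}(|s|-|b|)$.

*The size of $s$.* Let $\alpha_k^2$ be the eigenvalues of $\theta S^{-1/2}LS^{-1/2}$. Let $\tau_k\ge0$ be the diagonal entries of $S^{-1/2}\Sigma S^{-1/2}$ in an orthonormal eigenbasis. Then

$$\sum_is_iv_i=\sum_k\frac{\tau_k}{2\pi}\int_{-\pi}^\pi\frac{\nu\,du}{(\alpha_k^2+\nu)^2}.$$

If $\alpha_k\le1$, then $\nu/\alpha_k^2\in[1/4,4]$ for $\alpha_k\le|u|\le2\alpha_k$. The $k$th term is therefore at least $\tau_k/(20\alpha_k)$. Also, (10) implies $\Sigma_{ii}\le4b_i^2$, so $\sum_k\tau_k=\sum_i\Sigma_{ii}/s_i\le4|s|$. By (7), (8) and (16),

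$$\frac{\kappa}{\sqrt{\theta|s|}}\le\sum_k\frac{\tau_k}{\alpha_k}\le20|s|+4|s|.$$

Thus $\theta|s|\ge(\kappa\theta/24)^{2/3}$. Since $\frac2{15}\,24^{-2/3}>\frac1{64}$, the theorem follows. ∎

### B. Proof of Theorem 2

*The half-Laplacian is a Dirichlet Laplacian.* Put $J_u=(L+u^2S)^{-1}$, which is entrywise nonnegative. Diagonalization gives

$$M=\frac1\pi\int_{\mathbb R}(S-u^2SJ_uS)\,du=\frac1\pi\int_{\mathbb R}SJ_uL\,du .$$

The first formula shows that the off-diagonal entries are nonpositive. The second shows that $M\mathbf 1\ge0$.

*The choice of $s$.* We have $(J_u)_{ii}\ge(L_{ii}+u^2s_i)^{-1}$ and $\Sigma\succ0$. Hence $F(s)\to\infty$ when any $s_i\to0$, and an interior minimizer exists. Since $F$ is homogeneous of degree $-1/2$, minimizing over the scale gives $|s|^{3/2}=\kappa/2$. Let

$$\Gamma=\frac1\pi\int_{\mathbb R}u^2J_u\Sigma J_u\,du\succeq0 .$$

Then $\partial F/\partial s_i=-\Gamma_{ii}$. So $\Gamma_{ii}=1$, and $|\Gamma_{ij}|\le1$ for all $i,j$. Moreover,

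$$M\Gamma S+S\Gamma M=\Sigma. \tag{17}$$

To check (17), diagonalize $S^{-1/2}LS^{-1/2}$ and use

$$\frac1\pi\int_{\mathbb R}\frac{u^2\,du}{(\alpha^2+u^2)(\beta^2+u^2)}=\frac1{\alpha+\beta}.$$

*A trace bound on every subset.* Let $M_\Omega^{-1}$ be the inverse of the principal submatrix of $M$ on $\Omega$, extended by zeros. The rows of $M_\Omega^{-1}M$ outside $\Omega$ vanish. Its rows in $\Omega$ form the matrix $[\,I,\,-A\,]$, where $A\ge0$. Since $M\mathbf 1\ge0$, we have $A\mathbf 1\le\mathbf 1$. Each row thus has $\ell^1$ norm at most 2, and (17) gives

$$\operatorname{tr}(\Sigma M_\Omega^{-1})=2\operatorname{tr}(M_\Omega^{-1}M\Gamma S)\le4s(\Omega). \tag{18}$$

*The obstacle solutions.* Let $\varphi_k$ be the maximizer in (11), and let $\Omega_k$ be its support. Then $\nabla U_k=-\varphi_k$. The optimality conditions say that

$$z^k:=z+S^{-1}M\varphi_k\ \ge\ 2^{-k}\mathbf 1,\quad\text{with equality on }\Omega_k. \tag{19}$$

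The maximizer is nondecreasing in the data $2^{-k}s-x$. Indeed, let $\varphi'$ correspond to larger data than $\varphi$, and let $e=(\varphi-\varphi')^+$. On the support of $e$ we have $M(\varphi-\varphi')\le0$. Hence $e^\top Me\le e^\top M(\varphi-\varphi')\le0$, so $e=0$.

In particular, $\varphi_{k+1}\le\varphi_k$ and $\Omega_{k+1}\subseteq\Omega_k$. Let $\Omega_{-1}$ be the set of all queues, and define

$$P=M^{-1}+\sum_{k\ge0}m_kM_{\Omega_{k-1}}^{-1}.$$

*Part (a).* Let $\varphi'$ be the maximizer for $U_k(x+\Delta)$. We claim that it is supported in $\Omega_{k-1}$. This is clear for $k=0$. If $z_{\min}\ge2^{1-k}$, then $x+\Delta\ge2^{-k}s$, so $\varphi'=0$. Otherwise $2^{-k}s-x-\Delta\le2^{1-k}s-x$, and monotonicity proves the claim.

Put $e=\varphi'-\varphi_k$, which is also supported in $\Omega_{k-1}$. Strong concavity in (11) gives

$$U_k(x+\Delta)\le U_k(x)-\varphi_k\cdot\Delta-e\cdot\Delta-\tfrac12e^\top Me .$$

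The last two terms total at most $\frac12\Delta^\top M_{\Omega_{k-1}}^{-1}\Delta$. Summing with the weights $m_k$ proves (a).

*The obstacles do not cancel.* Put $d_{-1}=\mathbf 1-z^0$, and for $k\ge0$ put

$$d_k=z^k-z^{k+1}=S^{-1}M(\varphi_k-\varphi_{k+1}).$$

By (19), $d_{-1}\le0$, with equality on $\Omega_0$. For $k\ge0$, (19) gives $d_k\le2^{-k-1}$ on $\Omega_k$, with equality on $\Omega_{k+1}$. Outside $\Omega_k$ we have $d_k\le0$, by the signs of the entries of $M$.

Thus, for every $k\ge-1$, the vector $d_k$ attains a nonnegative maximum at each point of $\Omega_{k+1}$. Since $M$ is a Dirichlet Laplacian, $Md_k\ge0$ on that set. For $l>k$, the vector $\varphi_l-\varphi_{l+1}$ is nonnegative and supported there. Hence

$$d_k^\top Sd_l=(Md_k)\cdot(\varphi_l-\varphi_{l+1})\ge0. \tag{20}$$

*Parts (b) and (c).* Write $\|v\|_S^2=v^\top Sv$, so that $\mathcal E=\|S^{-1}M\psi\|_S^2$. Differentiating (12) and telescoping gives

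$$-S^{-1}M\psi=d_{-1}+\sum_{k\ge0}(1+m_0+\dots+m_k)\,d_k .$$

All the coefficients are at least 1. By (20), $\mathcal E\ge\|\sum_{k\ge-1}d_k\|_S^2=\|\mathbf 1-z\|_S^2$, which is (c). Discarding the cross terms instead gives

$$\mathcal E\ \ge\ \sum_{k\ge0}m_k^2\,4^{-k-1}s(\Omega_{k+1})\ \ge\ 16\sum_{k\ge0}m_{k+2}\,s(\Omega_{k+1}).$$

Together with (18), this yields

$$\operatorname{tr}(\Sigma P)\le4(1+m_0+m_1)|s|+4\sum_{k\ge0}m_{k+2}\,s(\Omega_{k+1})\le2^{18}|s|+\mathcal E/4 .$$

*Part (d).* Suppose that $2^{-k-2}<z_i\le2^{-k-1}$ for some $k\ge0$. Testing (11) on multiples of the $i$th unit vector gives $V\ge m_k4^{-k-1}s_i^2/(2M_{ii})\ge c/z_i$. So $V\le\ell$ forces $z_{\min}\ge c/\ell$, and the quadratic term forces $\|x\|=O(\sqrt\ell)$. Only indices with $2^k=O(\ell)$ contribute to $\psi$ and $P$. Their weights sum to $O(\ell^3)$, and $\|\varphi_k\|=O(\sqrt\ell)$. ∎

### C. The Lower Bounds in Theorems 3 and 4

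We may assume that $\kappa>0$. Take a stable clairvoyant policy with $\overline R\le R^*+\varepsilon$. Define the nonnegative convex function

$$D_\omega(y)=w_\omega(p^*+y)-w_\omega(p^*)-2y\cdot Bf^* .$$

By (3) and (4), in each slot and for every vector $y$,

$$r\ \ge\ \big[2p^*\cdot a-w_\omega(p^*)\big]+2y\cdot\xi-D_\omega(y)-2(p^*+y)\cdot\big(q(t+1)-q(t)\big). \tag{21}$$

The bracket has mean $R^*$. Taking $y=0$ shows that $\overline R\ge R^*$.

Now construct $y(t)$ as in Theorem 1 from $\xi(0),\dots,\xi(T-1)$, and sum (21) over $0\le t<T$. After summation by parts, the last terms contribute at least

$$-2\theta\sum_{t<T}|q(t)|-2\big(p^*+y(T-1)\big)\cdot q(T).$$

We show that the boundary term is negligible. By stability, $\mathbb E|q(T)|$ is bounded along a sequence of odd $T$. The backlog is at most the total arrivals, so its $L^2$ norm is $O(T)$. By interpolation, its $L^{4/3}$ norm is $O(\sqrt T)$ along that sequence. For fixed $\theta$, Parseval's identity and independence bound the $L^4$ norm of $g(0)$ uniformly in $T$. By (P2) and stationarity, the same holds for $y(T-1)$. Hölder's inequality makes the expected boundary term $O(\sqrt T)$.

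Dividing by $T$ and applying Theorem 1 gives

$$\varepsilon+2\theta\overline Q\ \ge\ \tfrac1{64}(\kappa\theta)^{2/3}-\theta|b|-e_\theta,\qquad e_\theta=\limsup_T\mathbb E\big[D_{\omega(0)}(y(0))-2y(0)^\top Ly(0)\big].$$

Choose $\theta=2^{12}\varepsilon^{3/2}/\kappa$, so that the first term on the right is $4\varepsilon$. Whenever $e_\theta\le\varepsilon$, we obtain

$$\overline Q\ \ge\ 2^{-12}\kappa/\sqrt\varepsilon-|b|/2. \tag{22}$$

*Ohmic networks.* Here $D_\omega(y)=y^\top Ly$, so $e_\theta\le0$. Poisson noise satisfies

$$\mathbb E(h\cdot\xi)^4=\sum_ih_i^4\lambda_i+3\Big(\sum_ih_i^2\lambda_i\Big)^2 .$$

Thus (10) holds with $b_i=\max\{1,\sqrt{\lambda_i}\}$ at the sources and arbitrarily small $b_i>0$ elsewhere. We can take $|b|\le2\Lambda$, and (22) is the desired bound.

*Wireless networks.* Replace $L$ by $\chi L$. By (8), this replaces $\kappa$ by $\kappa/\sqrt\chi$, and now $H\preceq L$. Fix $\beta>0$ and take $b=\beta\theta^{-1/3}\mathbf 1$. The noise is bounded, so (10) holds for small $\theta$. We show that $e_\theta\le C\theta$, where constants may depend on $\beta$.

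Since $s\ge b$, the matrix $J(u)$ of Appendix A satisfies $\|J(u)\|\le C/(\theta+\theta^{-1/3}u^2)$. Hence $\int\|J\|=O(\theta^{-1/3})$ and $\int\|J\|^2=O(\theta^{-4/3})$. For large $T$, each $\theta g(t)$ is therefore a sum of independent centered terms of size $O(\theta^{2/3})$, with total variance $O(\theta^{2/3})$.

Let $y'$ be the value of $y(0)$ computed with $\xi(0)$ replaced by zero. It is independent of $\omega(0)$. By (P2),

$$\mathbb E\|y(0)\|^4=O(\theta^{4/3}),\qquad\|y(0)-y'\|=O(\theta^{2/3}). \tag{23}$$

By convexity,

$$D_\omega(y(0))\le\tfrac9{10}D_\omega\big(\tfrac{10}9y'\big)+\tfrac1{10}D_\omega\big(10(y(0)-y')\big).$$

By (5) and the boundedness of flows, $\mathbb ED_\omega(v)\le\frac32v^\top Hv+C\|v\|^4$ for every deterministic $v$. The vector $10(y(0)-y')$ lies in the convex hull of $2N$ deterministic vectors of norm $O(\theta^{2/3})$. The second term therefore has mean $O(\theta^{4/3})$. Using independence for the first term, and then (23), gives

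$$\mathbb ED_{\omega(0)}(y(0))\le\tfrac53\,\mathbb E\,y'^\top Hy'+O(\theta^{4/3})\le\tfrac53\,\mathbb E\,y(0)^\top Ly(0)+O(\theta).$$

So $e_\theta\le C\theta\le\varepsilon$ for small $\varepsilon$, and (22) applies. Finally, $\sqrt\varepsilon\,|b|=N\beta\kappa^{1/3}/16$. Let $\varepsilon\to0$ and then $\beta\to0$. ∎

### D. The Upper Bounds in Theorems 3 and 4

Put $\kappa'=\kappa(L,\Sigma')$. The function $\kappa(L,\cdot)$ is monotone and is an infimum of linear functions. Hence $\kappa'\downarrow\kappa$ as $\delta\downarrow0$.

*Ohmic networks.* The case $\lambda=0$ is trivial. Otherwise choose $\delta$ so that $\kappa'\le\frac32\kappa$. Theorem 2 is applied to $\theta L$, so

$$\mathcal E=\theta\,\psi^\top L\psi,\qquad\sqrt{\theta|s|^3}=\kappa'/2 .$$

Between arrivals, $\dot x=-\lambda-\theta L\psi$. Then $\dot V=-\psi\cdot\lambda-\theta\psi^\top L\psi$ is bounded above. Arrivals preserve $x>0$, and by Theorem 2(d) the sublevel sets of $V$ are compact in the open orthant. The process therefore exists and stays positive for all time.

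By Theorem 2(a) and (b), its generator applied to $V$ is

$$-\psi\cdot\lambda-\mathcal E+\sum_i\lambda_i\big[V(x+\mathbf e_i)-V(x)\big]\ \le\ -\mathcal E+\tfrac12\operatorname{tr}(\Sigma'P)\ \le\ 2^{17}|s|-\tfrac78\mathcal E ,$$

where $\mathbf e_i$ is the $i$th unit vector. Apply Dynkin's formula with localization, using $V\ge0$ and $V(s)=0$. The time average of $\mathbb E\mathcal E$ is at most $2^{18}|s|$. By Theorem 2(c), that of $\mathbb E|x|$ is at most $513|s|$.

The cost rate is

$$p^\top Lp=R^*+2p^*\cdot\theta L\psi+\theta\mathcal E .$$

From the start until time $t$, the middle term has expected integral $2p^*\cdot(s-\mathbb Ex(t))\le2p^*\cdot s$, since $p^*\ge0$. The average excess cost is thus at most $2^{18}\theta|s|$.

Integrating the currents over a slot cannot increase the cost, by Jensen's inequality. The slotted backlog satisfies $q(t+1)=x(t)+a(t)\ge0$. Because the starting time is uniform, averaging $\mathbb E|x|$ over integer times gives its continuous-time average. Hence $\overline Q\le513|s|+|\lambda|$.

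Since $\theta|s|=(\kappa'\theta/2)^{2/3}$, we can choose $\theta$ with $2^{18}\theta|s|=\varepsilon$. Then $513|s|\sqrt\varepsilon=513\cdot2^8\kappa'\le2^{18}\kappa$. This proves Theorem 3.

*Wireless networks.* Call a slot *normal* if (14) is used. Put $y=\eta H^{-1}L\psi$ and $\Delta=\eta(a-Bf)$. Until further notice, expectations are conditional on the current backlog, and estimates are uniform on $\{V\le\ell\}$ as $\eta\to0$.

By Theorem 2(d), $y\to0$ and every queue holds at least $c/(\eta\ell^4)$. So every prescribed flow can be supplied, and $\Delta$ meets the condition of Theorem 2(a).

The vector $2\mathbb EBf$ is a subgradient of $W$ at $p^*+y$. Also $Bf\to Bf^*$ almost surely as $y\to0$, because $w_\omega$ is differentiable at $p^*$. By (5) and bounded convergence,

$$\mathbb E\Delta=-\eta^2\big(L\psi+o(1)\|\psi\|\big),\qquad\mathbb E\Delta\Delta^\top\preceq\eta^2\Sigma' .$$

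Let $Z=V(x+\Delta)-V(x)$. Theorem 2(a) and (b) give

$$\mathbb EZ\le\eta^2\big(2^{17}|s|-\tfrac34\mathcal E\big). \tag{24}$$

Next, $\mathbb Er=2(p^*+y)\cdot\mathbb EBf-W(p^*+y)$. Expand this using (5). Since $LH^{-1}L\preceq L$, we have $y^\top Hy\le\eta^2\mathcal E$, and so

$$\mathbb Er\le R^*-\frac2\eta\,p^*\cdot\mathbb E\Delta+(1+o(1))\,\eta^2\mathcal E. \tag{25}$$

*Resets are rare.* Convexity and Theorem 2(a) and (d) give $Z=o(1)$ and $Z^2\le C\eta^2(1+\mathcal E)$. For a small fixed $\gamma>0$, (24) therefore implies

$$\mathbb Ee^{\gamma Z}-1\le\gamma\,\mathbb EZ+\gamma^2\,\mathbb EZ^2\le\gamma\eta^2(C-\mathcal E/2).$$

Convexity and Theorem 2(c) also give $V\le\psi\cdot(x-s)\le C\mathcal E$. So the expected increase of $e^{\gamma V}$ in a normal slot is bounded above by a constant. Each run of normal slots starts at $V=0$, and each completed run ends with $V>\ell$. The expected number of resets in $T$ slots is thus at most $CT/(e^{\gamma\ell}-1)$. Their frequency is smaller than every power of $\eta$.

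*Resets are short.* During a reset, (5) gives $\mathbb EBf\ge\lambda+\frac12\delta_0\mathbf 1$ for small $\delta_0$. With null packets as padding, the drift of $\|q\|^2$ is at most $C-\delta_0|q|$. Choose the stopping level to be at least 1, and large enough that this drift is at most $-\frac12\delta_0|q|$ above it. Summing the drift bounds the expected accumulated backlog of a reset by $O(\ell^8/\eta^2)$. The same bound holds for its expected duration and cost. Resets therefore contribute $o(\eta^2)$ to both $\overline Q$ and $\overline R$.

*Time averages.* The sum of $Z$ over a run is nonnegative. By (24), the time average of $\mathcal E$, counted in normal slots only, has expectation at most $\frac43\,2^{17}|s|$. The sum of $\Delta$ over a run is $O(\ell^4)$, so the term with $\mathbb E\Delta$ in (25) has time average $o(\eta^2)$. For small $\eta$, (25) and Theorem 2(c) now give

$$\overline R\le R^*+2^{18}\eta^2|s|,\qquad\overline Q\le514|s|/\eta .$$

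Choose $\eta$ with $2^{18}\eta^2|s|=\varepsilon$. Then $\sqrt\varepsilon\,\overline Q\le514\cdot2^8\kappa'\le2^{18}\kappa'$. Letting $\delta\to0$ proves Theorem 4. ∎

### E. Proof of Corollary 2

The general upper bound is (7) with $s_i=1/n$. For the lower bound, use $\mathcal R_i(u^2s)\ge(L_{ii}+u^2s_i)^{-1}$. When $|s|=1$, two applications of Cauchy–Schwarz give

$$F(s)\ge\lambda_0\sum_i(L_{ii}s_i)^{-1/2}\ge\lambda_0n^2/\sqrt{\operatorname{tr}L}.$$

On a grid of dimension $D$, the $k$th smallest eigenvalue of the ungrounded Laplacian is at least $c_D(k/n)^{2/D}$ for $k\ge2$. By interlacing, the same holds for $L$. The smallest eigenvalue of $L$ is at least $1/\operatorname{tr}L^{-1}\ge n^{-2}$. Thus $\operatorname{tr}L^{-1/2}$ is $O(n)$ for $D\ge2$ and $O(n\log n)$ for $D=1$. As $\operatorname{tr}L\le2Dn$, only the lower bound on the line remains.

Number its nodes $0,\dots,n$, with destination 0. For $i>n/2$ and an integer $1\le m\le n/2$, test Dirichlet's principle with the voltage $j\mapsto(1-|j-i|/m)^+$. This gives

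$$\mathcal R_i(u^2s)^{-1}\le2/m+u^2s\big(\{j:|j-i|<m\}\big).$$

The right sides sum to at most $2n/m+2mu^2$. For $4/\sqrt n\le u\le\sqrt n$, take $m=\lceil\sqrt n/u\rceil$. Cauchy–Schwarz then gives $\sum_i\mathcal R_i(u^2s)\ge n^{3/2}/(24u)$. Integrating in (2) yields $\kappa\ge\lambda_0n^{3/2}\log(n/4)/(12\pi)$. ∎
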